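# Spectral truncation for random walks in the quadrant: exact error and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nearest neighbour walks in the quadrant without interior steps to the North, North-East or East, Kapodistria and Palmowski approximate the infinite rate matrix $\mathbf R$ by a matrix $\mathbf R_N$ built from $N$ eigenvalues and eigenvectors. They state that $\mathbf R_N\to\mathbf R$. We determine the entrywise error under an irreducibility assumption, for walks whose interior steps include North-West, South-East, and at least one of South and West. If the horizontal axis has no North-East step, the error is $\theta^{N^2/2+O(N)}$ for an explicit $\theta<1$. Otherwise convergence is at best geometric, and we give a necessary and sufficient condition for it. We construct two walks that satisfy all the assumptions of Kapodistria and Palmowski: for one, every entry of $\mathbf R_N$ diverges exponentially, and for the other $\mathbf R_N$ converges to a wrong matrix. A second sequence of eigenvalues restores convergence. For a class that includes the join the shortest queue model, we also prove that every matrix geometric approximation of order $N$ to the equilibrium distribution has error at least $\theta^{N^2+O(N)}$.

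**Keywords:** Random walks; Rate matrix; Spectral truncation; Compensation approach; Lower bounds.

## 1 Introduction

This paper asks how accurately the rate matrix of a random walk in the quadrant can be recovered from finitely many eigenvalues and eigenvectors. Such a walk is a Quasi-Birth-Death (QBD) process with infinitely many phases, and its equilibrium vectors satisfy $\boldsymbol\pi_{n+1}=\boldsymbol\pi_n\mathbf R$ for $n\ge1$. For walks without interior steps to the North, North-East or East, Kapodistria and Palmowski [9] showed that the parameters $\alpha_0,\alpha_1,\dots$ of the compensation approach are eigenvalues of $\mathbf R$, with explicit left eigenvectors $\mathbf p_k$. In [9, Section 6.4] they propose the *spectral truncation*
$$\mathbf R_N=\mathbf P_N^{-1}\mathbf D_N\mathbf P_N,\qquad \mathbf D_N=\operatorname{diag}(\alpha_0,\dots,\alpha_{N-1}),\quad \mathbf P_N=(p_{k,m})_{0\le k,m<N}.\tag{1}$$
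They state that it converges to $\mathbf R$, and give no rate.

We show, under Assumptions 2.1 below, that the outcome depends on the rate $h_{1,1}$ of the North-East step from the horizontal axis.

- If $h_{1,1}=0$, every entry has error $\theta^{N^2/2+O(N)}$, and we find its asymptotic form (Theorem 4.1).
- If $h_{1,1}>0$, convergence is at best geometric, and it fails beyond an explicit threshold (Theorem 4.2). The failure occurs within the assumptions of [9] (Theorem 5.1).
- If $h_{1,1}>0$, a truncation with two sequences of eigenvalues has error at most $\theta^{N^2/4+O(N)}$, with equality in its first row (Theorem 4.3).
- If $h_{1,1}=0$ and the equilibrium is a single compensation series whose coefficient ratios stay away from $0$ and $\infty$, no matrix geometric approximation reduces the order needed by spectral truncation by more than a factor $\sqrt2+o(1)$ (Theorem 6.1).

### 1.1 Literature overview

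The compensation approach is due to Adan, Wessels and Zijm [1, 2, 3]. They already found that $h_{1,1}>0$ produces a second, negative, starting root. The algorithm of [9, Section 6.1] starts from the positive one.

Kroese, Scheinhardt and Taylor [12] and Latouche, Nguyen and Taylor [13] showed that truncating the *state space* can give a wrong decay rate. The failure found here is of another kind, since individual entries of $\mathbf R$ come out wrong. Bini, Massei and Meini [4] and Bini, Meini and Meng [5] avoid state space truncation by solving the quadratic matrix equations in quasi-Toeplitz arithmetic. We know of no earlier error analysis of (1).

Our tools are classical. Meromorphic continuation by iterating the roots of the kernel goes back to Kingman [10]; see also Cohen [6]. The three types of decay in Proposition 3.1 are familiar from stationary tails [11]. Interpolation at geometric nodes, which underlies Romberg extrapolation, is treated by Schoenberg [16].

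### 1.2 Background: finite phases

If there are $N$ phases and $\mathbf R$ is diagonalisable, (1) is exact. With infinitely many phases, cutting the eigenvectors removes the terms $\sum_{m\ge N}p_{k,m}R_{m,j}$ from the eigenvalue equations. These terms are small, but $\mathbf P_N^{-1}$ is large, so both must be estimated sharply. We study convergence entry by entry, in exact arithmetic.

Section 2 describes the model, and Section 3 finds the decay of the columns of $\mathbf R$. Section 4 determines the truncation error, and Section 5 gives the counterexamples. Section 6 treats the equilibrium distribution and Section 7 the join the shortest queue model. Section 8 concludes.

## 2 Model description

The walk moves in continuous time on the states $(n,m)\in\mathbb Z_+^2$, with level $n$ and phase $m$. A step $(s,t)\in\{-1,0,1\}^2\setminus\{(0,0)\}$ has rate $q_{s,t}$ in the interior, $h_{s,t}$ on the horizontal axis, $v_{s,t}$ on the vertical axis and $r_{s,t}$ at the origin. Throughout, $q_{0,1}=q_{1,1}=q_{1,0}=0$.

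Let $q$ and $h$ be the total rates in the interior and on the horizontal axis, and put $q_{0,0}=-q$, $h_{0,0}=-h$. The QBD blocks are given by $(\mathbf A_s)_{0,t}=h_{s,t}$ and $(\mathbf A_s)_{m,m+t}=q_{s,t}$ for $m\ge1$. Write $\mathbf Q(\alpha)=\mathbf A_1+\alpha\mathbf A_0+\alpha^2\mathbf A_{-1}$.

**Assumptions 2.1.**

i) $q_{1,-1}>0$, $q_{-1,1}>0$ and $q_{0,-1}+q_{-1,0}>0$.

ii) The walk killed at level $0$ is irreducible on $\{n\ge1\}$.

iii) There are $0<\beta_0<\alpha_0<1$ and a number $x$ with $(x,\beta_0,\beta_0^2,\dots)\mathbf Q(\alpha_0)=0$.

These hold throughout the paper. Given i), condition ii) is satisfied if $q_{0,-1}>0$ and $h_{0,1}+h_{1,1}>0$. It always forces $h_{1,0}+h_{0,1}+h_{1,1}>0$ and $h_{-1,1}+h_{0,1}+h_{1,1}>0$. Condition iii) says that the starting pair needed to define (1) exists. Its relation to stability is given in [1, Theorem 2.19].

The letter $C$ denotes positive constants that may change from line to line. All constants may depend on the walk and on the fixed entry $(i,j)$. We set
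$$\theta=\frac{q-\sqrt{q^2-4q_{1,-1}q_{-1,1}}}{q+\sqrt{q^2-4q_{1,-1}q_{-1,1}}}\in(0,1).$$

### 2.1 QBD structure

Let $\mathbf T$ be the generator of the killed walk and $\Gamma$ its Green function. The rate matrix is the minimal nonnegative solution of $\mathbf A_1+\mathbf R\mathbf A_0+\mathbf R^2\mathbf A_{-1}=0$. It has the standard interpretation [14, 15]
$$(\mathbf R^n)_{i,j}=\sum_l(\mathbf A_1)_{i,l}\,\Gamma\big((1,l),(n,j)\big),\qquad n\ge1.\tag{2}$$
Since $\Gamma(x,y)\le\Gamma(y,y)<\infty$, each column of $\mathbf R$ is bounded. The next lemma is due to Ramaswami and Taylor [15].

**Lemma 2.1.** *If $|\alpha|<1$, $\mathbf p\in\ell^1$ and $\mathbf p\mathbf Q(\alpha)=0$, then $\mathbf p\mathbf R=\alpha\mathbf p$.*

*Proof.* The summable vector $\mu=(\alpha^n\mathbf p)_{n\ge1}$ satisfies $-\mu\mathbf T=(\mathbf p\mathbf A_1,0,0,\dots)$. In the identity $\mu-\mu e^{t\mathbf T}=-\mu\mathbf T\int_0^te^{s\mathbf T}ds$, let $t\to\infty$ by dominated convergence and read off level $1$. ∎

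### 2.2 Roots of the kernel

Define
$$a(\alpha)=q_{1,-1}+q_{0,-1}\alpha+q_{-1,-1}\alpha^2,\qquad b(\alpha)=h_{1,0}-h\alpha+h_{-1,0}\alpha^2,$$
$$c(\alpha)=h_{1,1}+h_{0,1}\alpha+h_{-1,1}\alpha^2,\qquad K(\alpha,\beta)=a(\alpha)\beta^2-(q-q_{-1,0}\alpha)\alpha\beta+q_{-1,1}\alpha^2.$$
Let $\alpha_*$ and $\beta_*$ be the smallest positive zeros of
$$\Delta_1(\alpha)=(q-q_{-1,0}\alpha)^2-4q_{-1,1}a(\alpha),$$
$$\Delta_2(\beta)=(q-q_{0,-1}\beta)^2-4q_{1,-1}(q_{-1,1}+q_{-1,0}\beta+q_{-1,-1}\beta^2),$$
respectively. The small roots of $K(\cdot,\beta)$ and $K(\alpha,\cdot)$ are
$$A(\beta)=\frac{2q_{1,-1}\beta}{q-q_{0,-1}\beta+\sqrt{\Delta_2(\beta)}},\qquad B(\alpha)=\frac{2q_{-1,1}\alpha}{q-q_{-1,0}\alpha+\sqrt{\Delta_1(\alpha)}}.$$
The large root of $K(\alpha,\cdot)$ is
$$Z(\alpha)=\frac{\alpha}{\sigma(\alpha)},\qquad\text{where }\ \sigma(\alpha)=\frac{2a(\alpha)}{q-q_{-1,0}\alpha+\sqrt{\Delta_1(\alpha)}}.$$

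**Lemma 2.2.**

*a) The functions $\sigma(z)$, $B(z)/z$ and $A(z)/z$ have nonnegative Taylor coefficients, the first two positive. Their series converge on the closed discs of radii $\alpha_*,\alpha_*,\beta_*\ge1$, and their values at $1$ are at most $1$. The only singularity of $A$ on $|z|=\beta_*$ is $\beta_*$, where $A(z)=A(\beta_*)-C\sqrt{1-z/\beta_*}+O(1-z/\beta_*)$.*

*b) Positive solutions of $K(\alpha,\beta)=0$ satisfy $\alpha\le\alpha_*$ and $\beta\le\beta_*$. Moreover $A(\beta_*)<\alpha_*$.*

*c) For $|z|\le\beta_*$ we have $\sigma(A(z))\ne0$ and $Z(A(z))=z$. On this disc $\tau=B\circ A$ satisfies $|\tau(z)|\le\kappa|z|$ for some $\kappa<1$, and $\tau'(0)=\theta$.*

*Proof.* a) Comparing coefficients in $q\sigma=a+q_{-1,0}z\sigma+q_{-1,1}\sigma^2$ expresses $\sqrt{\Delta_1(0)}\,\sigma_n$ as a polynomial with nonnegative coefficients in $\sigma_0,\dots,\sigma_{n-1}$. It is positive for $n=1$. The other two functions are treated alike.

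The polynomial $\Delta_1$ has negative derivative, and becomes negative, in the range $\alpha\ge0$, $q-q_{-1,0}\alpha\ge0$. The analogous statement holds for $\Delta_2$. Pringsheim's theorem and monotone convergence give the discs, and $K(1,1)=0$ gives the statements at $1$. Finally, $\Delta_2$ has only real zeros and $\Delta_2(-z)>\Delta_2(z)$ for $z>0$. So the simple zero $\beta_*$ is its only zero in the closed disc.

b) A positive solution requires $q-q_{-1,0}\alpha>0$ and $\Delta_1(\alpha)\ge0$, and similarly for $\beta$. If $A(\beta_*)=\alpha_*$, then $K$ and both its partial derivatives vanish at $(\alpha_*,\beta_*)$. Since $K/(\alpha\beta)$ is convex in $(\log\alpha,\log\beta)$, it would be nonnegative everywhere. But $K(\alpha,\alpha)<0$ for $0<\alpha<1$.

c) The functions $\sigma(A(z))$ and $A(z)/z$ solve the same quadratic equation and equal the same simple root at $z=0$. Hence they coincide. By b), $\tau(\beta_*)<Z(A(\beta_*))=\beta_*$, so we may take $\kappa=\tau(\beta_*)/\beta_*$. Lastly, $A'(0)B'(0)=\theta$. ∎

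### 2.3 Eigenvalues and eigenvectors

For $|\alpha|<\alpha_*$ with $\sigma(\alpha)\ne0$, define the following functions of $\alpha$:
$$u=Zb+c,\qquad w=Bb+c,\qquad e=a(Z-B),$$
$$\mathbf p(\alpha)=(e,\ w-u,\ wB-uZ,\ wB^2-uZ^2,\ \dots).$$
Since $aBZ=q_{-1,1}\alpha^2$, we have
$$eb+a(w-u)=0,\qquad q_{-1,1}\alpha^2(w/B-u/Z)=ec.\tag{3}$$
These identities give columns $0$ and $1$ of $\mathbf p(\alpha)\mathbf Q(\alpha)=0$. The other columns follow from $K=0$. When $a(\alpha)\ne0$ the left null vector of $\mathbf Q(\alpha)$ is unique up to a factor, so assumption iii) means that $u(\alpha_0)=0$.

Put $f=\sigma u=\alpha b+c\sigma$.

**Lemma 2.3.** *The function $f$ is positive on $(0,\alpha_0)$ and negative on a maximal interval $(\alpha_0,\bar\alpha)\subset(0,\alpha_*)$, with $\bar\alpha\ge1$. If $\bar\alpha<\alpha_*$, it is a simple zero. In $|\alpha|<\bar\alpha$ there are exactly two zeros, both simple, and one is $\alpha_0$. If $h_{1,1}=0$ the other is $0$. If $h_{1,1}>0$ the other is some $\alpha_0'\in[-\alpha_0,0)$, and $\sigma,a>0$ on $[\alpha_0',0]$.*

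*Proof.* The series $f(\alpha)+h\alpha^2$ has nonnegative coefficients. Thus $f/\alpha^2$ is strictly convex in $\log\alpha$, and it tends to $+\infty$ at $0$. Also $f(1)=-c(1)(1-\sigma(1))\le0$. This gives the signs and the simplicity of $\bar\alpha$.

For $\alpha_0<r<\bar\alpha$ we have $|f(\alpha)+h\alpha^2|<hr^2$ on $|\alpha|=r$. So there are two zeros by Rouché's theorem, and $f(-r)<0$. Since $f(0)=h_{1,1}\sigma(0)$, the second zero lies where stated.

On $[\alpha_0',0]$ we have $c\sigma=f-\alpha b>0$. Hence $\sigma$ stays positive there, and so does $a$. ∎

The sequences of [9] are $\beta_k=B(\alpha_k)$ and $\alpha_{k+1}=A(\beta_k)$. They decrease, and $Z(\alpha_{k+1})=\beta_k$. By Lemma 2.2 c), each is of the form $C\theta^k(1+O(\theta^k))$. In particular
$$\Pi_N:=\beta_0\beta_1\cdots\beta_{N-1}=\theta^{N^2/2+O(N)}.$$
Write $u_k,w_k,e_k,\mathbf p_k$ for the values at $\alpha_k$. Up to factors that do not affect (1), the $\mathbf p_k$ are the eigenvectors of [9]. We have $u_0=0$, $u_k>0$ for $k\ge1$, $e_k>0$, and $w_k>0$ by (3). Define positive numbers $g_k$ by
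$$w_kg_k=u_kg_{k-1}+e_k,\qquad k\ge0.\tag{4}$$
Then
$$\mathbf p_k=w_k\mathbf y_k-u_k\mathbf y_{k-1},\qquad\text{where }\ \mathbf y_k=(g_k,1,\beta_k,\beta_k^2,\dots).\tag{5}$$

If $h_{1,1}>0$, the same construction started from $\alpha_0'$ gives negative sequences $\alpha_k',\beta_k'$. On $[\alpha_0',0)$ we have $Z<B<0$ and $b>0$, so $u_k'\ge0$, $w_k'>0$ and $e_k'<0$. Hence $g_k'<0$. In this case $u/w=1+O(\alpha)$ and $e/w=O(\alpha)$, so (4) gives
$$g_k=g_\infty+O(\theta^k),\qquad g_k'=g_\infty'+O(\theta^k),\qquad g_\infty'<0<g_\infty.\tag{6}$$

## 3 Rate matrix properties

Define $\zeta\in[1,\beta_*]$ by $A(\zeta)=\min\{\bar\alpha,A(\beta_*)\}$. Let $\gamma$ be $0$, $1/2$ or $3/2$ according as $\bar\alpha$ is smaller than, equal to, or larger than $A(\beta_*)$. If $h_{1,1}>0$, put $\beta'_{-1}=Z(\alpha_0')$.

Consider a function $F$, analytic near $0$, that satisfies
$$u(\alpha)F(z)=M(\alpha):=w(\alpha)F(B(\alpha))+J(\alpha),\qquad\alpha=A(z),\tag{7}$$
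where $J$ is analytic on $\{|\alpha|<\alpha_*,\ \sigma(\alpha)\ne0\}$. Since $|\tau(z)|\le\kappa|z|$, this equation continues $F$ meromorphically to $|z|<\beta_*$. Put $\Phi=M/u$, so that $F=\Phi\circ A$.

**Lemma 3.1.** *Suppose that $M(\alpha_0)=0$.*

*a) If $h_{1,1}=0$, or $\alpha_0'<A(-\zeta)$, or $M(\alpha_0')=0$, then*
$$[z^{N-1}]F=(\ell+o(1))N^{-\gamma}\zeta^{-N}.\tag{8}$$
*Here $\ell$ is a nonzero multiple of $\Phi'(A(\zeta))$ if $\gamma=3/2$, and of $M(\bar\alpha)$ otherwise.*

*b) In the remaining case $F$ has a simple pole at $\beta'_{-1}\in[-\zeta,0)$. If $\beta'_{-1}>-\zeta$, this is the only singularity in $|z|\le|\beta'_{-1}|$. If $\beta'_{-1}=-\zeta$, then (8) holds after adding a nonzero multiple of $(-\zeta)^{-N}$.*

*Proof.* For $|z|\le\zeta$ with $z\ne\zeta$, Lemma 2.2 a) gives $|A(z)|<A(\zeta)\le\bar\alpha$. So for $z\ne0,\zeta$ in this disc, $u(A(z))$ vanishes only where $A(z)$ equals $\alpha_0$ or $\alpha_0'$. As $Z\circ A$ is the identity, $A$ is injective and is real only for real $z$. It therefore takes the value $\alpha_0'$ exactly when $\alpha_0'\ge A(-\zeta)$, and does so at $\beta'_{-1}$.

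Use (7) repeatedly to enlarge the disc of analyticity by the factor $1/\kappa$. A simple zero of $u$ at which $M$ vanishes causes no singularity. The process thus stops only at the pole described in b), or at radius $\zeta$.

At $A(\zeta)$ the function $\Phi$ is analytic if $\gamma=3/2$. Otherwise it has at most a simple pole there, with residue $M(\bar\alpha)/u'(\bar\alpha)$. The singular term of $F$ at $\zeta$ is therefore a corresponding multiple of $(1-z/\zeta)^{\gamma-1}$. Up to a constant, the remainder is $O(|1-z/\zeta|^{\gamma-1/2})$.

Now apply the transfer theorem [7]: a function analytic in $\{|z|<\zeta+\eta\}\setminus[\zeta,\infty)$ that is $O(|1-z/\zeta|^s)$ at $\zeta$ has coefficients $O(N^{-s-1}\zeta^{-N})$. If there is a pole at $-\zeta$, subtract it first. ∎

Let $X_j(z)=\sum_{i\ge1}R_{i,j}z^{i-1}$.

**Proposition 3.1.** *For each $j$ there is $\ell_j>0$ such that $R_{N,j}\sim\ell_jN^{-\gamma}\zeta^{-N}$.*

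*Proof.* Lemma 2.1, applied to $\mathbf p(\alpha)$ for small $\alpha$, shows that $X_j$ satisfies (7) with
$$M_j(\alpha)=wX_j(B)+eR_{0,j}-\alpha\,\mathbf p(\alpha)_j.\tag{9}$$
At $\alpha_0$ and $\alpha_0'$ we have $u=0$, so $\mathbf p(\alpha)\in\ell^1$ and the same lemma gives $M_j=0$. Thus (8) holds with some $\ell_j\ge0$.

By irreducibility and the inequality $\Gamma(x,y)\ge\Gamma(x,y')\Gamma(y',y)/\Gamma(y',y')$, any two columns of $\mathbf R$ are comparable up to constants. It therefore suffices to show that one $\ell_j$ is nonzero.

Choose $\tilde\alpha<\bar\alpha$ close to $\bar\alpha$, and then $\tilde\beta$ slightly below $Z(\tilde\alpha)$, so that
$$\tau(\zeta)<\tilde\beta<\beta_*,\qquad K(\tilde\alpha,\tilde\beta)<0,\qquad\tilde\beta\, b(\tilde\alpha)+c(\tilde\alpha)<0.$$
The last two inequalities give $\mathbf TV\le-V/C$ for $V(n,m)=\tilde\alpha^{-n}\tilde\beta^{-m}$. Hence $\Gamma V\le CV$, and by (2)
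$$\sum_{n\ge1}\sum_j(\mathbf R^n)_{i,j}\,\tilde\alpha^{-n}\tilde\beta^{-j}\le C\tilde\beta^{-i}\qquad\text{uniformly in }i.\tag{10}$$

Suppose that $\gamma<3/2$ and that all $\ell_j$ vanish. By (9), the positive vector $\mathbf p(\bar\alpha)=(e,w,w\tau(\zeta),\dots)$ is then a left eigenvector of $\mathbf R$ for $\bar\alpha$. Multiply (10) by its $i$-th entry and sum over $i$. The right side is finite, while the left side diverges because $\bar\alpha>\tilde\alpha$. This is a contradiction.

Now let $\gamma=3/2$, so that $\zeta=\beta_*$. By (10), $R_{i,j}\le C\tilde\beta^{j-i}$ for all $i,j$. On a small fixed circle around $A(\zeta)$, equation (9) then gives
$$\Phi_j(\alpha)=\alpha Z(\alpha)^{j-1}+O(\tilde\beta^j),\qquad j\to\infty.$$
Since $A'(\zeta-)=\infty$, we have $Z'(A(\zeta))=0$. Cauchy's estimate yields $\Phi_j'(A(\zeta))=\zeta^{j-1}+O(\tilde\beta^j)$, which is nonzero for large $j$. ∎

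## 4 Calculation of the truncation error

### 4.1 Reduction to interpolation

Let the nodes $z_0,\dots,z_{N-1}$ be $\beta_0,\dots,\beta_{N-1}$, carrying the values $g_k$. In Section 4.4 they will instead be $\beta_k$ and $\beta_k'$ for $k<N/2$, carrying $g_k$ and $g_k'$. This subsection applies to both choices.

Put $\omega(z)=\prod_k(z-z_k)$ and $\varrho=\min_k|z_k|$. Write $F[\mathbf z]$ for the divided difference of $F$ on all the nodes, and $IF$ for its interpolating polynomial of degree less than $N$.

**Lemma 4.1.** *The matrix $\mathbf P_N$ is invertible if and only if $g[\mathbf z]\ne0$. In that case, let $\mathbf x$ be a bounded column, and let $\hat{\mathbf x}$ be the column supported on $\{0,\dots,N-1\}$ that has the same product as $\mathbf x$ with each of the $N$ eigenvectors. Put $X(z)=\sum_{i\ge1}x_iz^{i-1}$, and define $\hat X$ likewise. Then*
$$\delta:=\hat x_0-x_0=\frac{X[\mathbf z]}{g[\mathbf z]},\qquad\hat X(z)-X(z)=-\delta\,Ig(z)-\omega(z)X[\mathbf z,z].\tag{11}$$
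*Moreover, for $|z|\le\varrho$,*
$$|\omega(z)|\le C\prod_k|z_k|,\qquad|Ig(z)|\le CN\max|g|.\tag{12}$$

*Proof.* By (5), the equations for $\hat{\mathbf x}$ say that $\hat X=X-\delta g$ at the nodes, with $\deg\hat X\le N-2$. So $\hat X=IX-\delta\,Ig$, and the top coefficient $X[\mathbf z]-\delta g[\mathbf z]$ must vanish. This gives the criterion and (11).

Each sequence of nodes has constant sign and shrinks at least by the factor $\kappa$. Hence $\prod_l(1+\varrho/|z_l|)\le C$ and $\prod_{l\ne k}|z_l|/|z_k-z_l|\le C$. Together with Lagrange's formula, this gives (12). ∎

If $\mathbf x$ is column $j$ of $\mathbf R$, then $\hat{\mathbf x}$ is column $j$ of $\mathbf R_N$, because $\mathbf P_N\mathbf R_N=\mathbf D_N\mathbf P_N$. Let $H_r$ be the complete homogeneous symmetric polynomial of degree $r$. Proposition 3.1 and dominated convergence give
$$X_j[\mathbf z]=\sum_{r\ge0}R_{N+r,j}H_r(\mathbf z)\sim\frac{R_{N,j}}{L},\qquad L=\lim_{N\to\infty}\prod_{k<N}\Big(1-\frac{z_k}{\zeta}\Big)>0.\tag{13}$$
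In the same way $X_j[\mathbf z,z]=O(R_{N,j})$ for $|z|\le\varrho$. By (11), (12) and Cauchy's estimate,
$$\delta_j:=(\mathbf R_N-\mathbf R)_{0,j}\sim\frac{R_{N,j}}{L\,g[\mathbf z]},\tag{14}$$
$$(\mathbf R_N-\mathbf R)_{i,j}=-\delta_j\,[z^{i-1}]Ig+O\Big(R_{N,j}\,\varrho^{1-i}\prod_k|z_k|\Big),\qquad i\ge1.\tag{15}$$
The truncation is therefore accurate when $g[\mathbf z]$ is large, that is, when $g_k$ is far from being an analytic function of $\beta_k$.

### 4.2 No North-East step on the axis

Put
$$\lambda=\frac{h_{1,0}+h_{0,1}\sigma(0)}{\theta h_{1,0}+h_{0,1}\sigma(0)}\in[1,1/\theta].$$

**Theorem 4.1.** *Let $h_{1,1}=0$. Then $\mathbf P_N$ is invertible for all large $N$. There are constants $C_i>0$ such that, for fixed $i$ and $j$,*
$$(\mathbf R_N-\mathbf R)_{i,j}\sim(-1)^{N+i-1}C_i\,\ell_j\,N^{-\gamma}\zeta^{-N}\times\begin{cases}\lambda^{-N}\Pi_{N-1},&i=0,\\ N\,\Pi_{N-1},&i=1\text{ and }\lambda=1,\\ \Pi_{N-i},&\text{otherwise.}\end{cases}$$
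*In particular, $|(\mathbf R_N-\mathbf R)_{i,j}|=\theta^{N^2/2+O(N)}$.*

*Proof.* The functions $u,w,e$ vanish at $0$ with positive derivatives. Thus $u_k/w_k=\lambda+O(\theta^k)$, and $e_k/w_k$ has a positive limit. Solving (4) gives $g_k\sim C\lambda^k$ if $\lambda>1$, and $g_k=O(k)$ if $\lambda=1$. In both cases (4) yields $g_k-g_{k-1}\sim C\lambda^k$.

Put
$$t_n=(-1)^n\Pi_n\,g[\beta_0,\dots,\beta_n]=\sum_{r=0}^nW_{n,r}\,g_{n-r}.$$
With $k=n-r$, the weights are
$$W_{n,r}=\frac{(-1)^r\prod_{l=k}^{n-1}(\beta_l/\beta_k)}{\prod_{l<k}(1-\beta_k/\beta_l)\prod_{l=k+1}^n(1-\beta_l/\beta_k)}.$$
They sum to zero for $n\ge1$, and $|W_{n,r}|\le C\kappa^{r(r-1)/2}$. Writing $(x;\theta)_r=\prod_{l<r}(1-x\theta^l)$, we have
$$W_{n,r}\to W_r=\frac{(-1)^r\theta^{r(r-1)/2}}{(\theta;\theta)_r(\theta;\theta)_\infty},\qquad\sum_rW_rx^r=\frac{(x;\theta)_\infty}{(\theta;\theta)_\infty},$$
where the sum is Euler's identity. Since $|g_n-g_{n-r}|\le Cr\lambda^n$, dominated convergence gives
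$$\frac{t_n}{g_n-g_{n-1}}\to-\sum_rW_r\sum_{l<r}\lambda^{-l}=\frac{(\theta/\lambda;\theta)_\infty}{(\theta;\theta)_\infty}>0.$$
So $t_n\sim C\lambda^n$. This proves invertibility and, by (14), the case $i=0$.

For $i\ge1$, let $E_r$ be the elementary symmetric polynomial of degree $r$. Newton's interpolation formula gives
$$[z^{i-1}]Ig=(-1)^{i-1}\sum_{n<N}t_n\,E_{i-1}(\beta_0^{-1},\dots,\beta_{n-1}^{-1}).$$
Here $\beta_n^{i-1}E_{i-1}(\beta_0^{-1},\dots,\beta_{n-1}^{-1})\to E_{i-1}(\theta,\theta^2,\dots)>0$, so the $n$-th term is asymptotic to $C(\lambda\theta^{1-i})^n$. The sum is asymptotic to $CN$ if $i=1$ and $\lambda=1$, and to $C(\lambda\theta^{1-i})^N$ otherwise.

Insert this in (15) and use $\theta^{(1-i)N}\Pi_{N-1}\sim C\,\Pi_{N-i}$. The remainder in (15) is smaller by a factor $O(\theta^N)$. ∎

### 4.3 A North-East step on the axis

**Theorem 4.2.** *Let $h_{1,1}>0$. There are numbers $x_0=1,x_1,\dots$ and $\varepsilon_N$ such that, along those $N$ for which $\mathbf P_N$ is invertible,*
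$$(\mathbf R_N-\mathbf R)_{i,j}=\varepsilon_N\,(x_i\ell_j+o(1)).\tag{16}$$

*i) Suppose that $\alpha_0'>A(-\zeta)$, or that $\alpha_0'=A(-\zeta)$ and $\gamma>0$. Then $\mathbf P_N$ is invertible for large $N$, and $\mathbf R_N\to\mathbf R$ with*
$$|\varepsilon_N|\sim CN^{-\gamma}\big(|\beta'_{-1}|/\zeta\big)^N.$$

*ii) In all other cases $|\varepsilon_N|$ is bounded away from $0$, so no subsequence of $\mathbf R_N$ converges to $\mathbf R$. If $\alpha_0'<A(-\zeta)$, then either $|\varepsilon_N|\to\infty$, or $\mathbf R_N$ converges to $\mathbf R$ plus a nonzero matrix of rank one.*

*Proof.* **Step 1: $g_k$ is an analytic function of $\beta_k$.** Near $0$ we have $\varphi=(w/u)\circ A=1+O(z)$ and $\psi=(e/u)\circ A=O(z)$. With $\tau^l$ the $l$-th iterate of $\tau$, the function
$$G(z)=g_\infty\prod_{l\ge0}\varphi(\tau^lz)-\sum_{n\ge0}\psi(\tau^nz)\prod_{l<n}\varphi(\tau^lz)$$
is analytic near $0$ and satisfies (7) with $J=-e$. Iterating (4) and using (6) shows that $G(\beta_k)=g_k$ for large $k$.

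Since $u\circ A>0$ on $[0,\beta_0]$, equation (7) continues $G$ analytically to a neighbourhood of this interval. Then $G(\beta_k)=g_k$ for all $k\ge0$. In particular $M(\alpha_0)=w_0g_0-e_0=0$.

**Step 2: proof of (16).** Hermite's integral over a fixed contour around $[0,\beta_0]$ shows that $G[\mathbf z]$ and, for $|z|\le\varrho$, $G[\mathbf z,z]$ are $O(C^N)$. By (12) and Cauchy's estimate, each Taylor coefficient of $G-IG=\omega\,G[\mathbf z,z]$ tends to $0$. Put
$$x_i=-[z^{i-1}]G\quad(i\ge1),\qquad\varepsilon_N=\frac{N^{-\gamma}\zeta^{-N}}{L\,G[\mathbf z]}.$$
Then $|\varepsilon_N|\ge C^{-N}$, so the remainder in (15) is $o(\varepsilon_N)$. Now (14) and (15) give (16).

**Step 3: if $\alpha_0'\ge A(-\zeta)$, then $M(\alpha_0')\ne0$.** The function $G$ is analytic in $|z|<|\beta'_{-1}|$, which contains all $\beta_k'$ with $k\ge0$. If $M(\alpha_0')=0$, then $G(\beta_0')=g_0'$. Equation (7) then gives $G(\beta_k')=g_k'$ for all $k$. Hence $g_\infty=G(0)=g_\infty'$, contrary to (6).

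**Step 4: the size of $G[\mathbf z]$.** First let $\alpha_0'>A(-\zeta)$. By Lemma 3.1 b), there is a circle of radius $r>|\beta'_{-1}|$ that avoids the nodes and within which the simple pole $\beta'_{-1}$ is the only singularity of $G$. The integral of $G/\omega$ over it is $O(r^{-N})$. So are the terms $g_k/\omega'(\beta_k)$ of the finitely many nodes outside it. Hence
$$G[\mathbf z]=-\frac{\operatorname{Res}_{\beta'_{-1}}G}{\omega(\beta'_{-1})}+O(r^{-N}),\qquad\text{so}\qquad|G[\mathbf z]|\sim C|\beta'_{-1}|^{-N}.$$

Next let $\alpha_0'<A(-\zeta)$. Then (8) holds for $G$ with some constant $\ell_G$. Summing as in (13) gives $1/\varepsilon_N\to\ell_G$. The cases $\ell_G=0$ and $\ell_G\ne0$ are the two alternatives in ii).

Finally, if $\alpha_0'=A(-\zeta)$, the sum has an extra term asymptotic to a nonzero multiple of $(-\zeta)^{-N}$. This term dominates when $\gamma>0$. When $\gamma=0$ we still have $G[\mathbf z]=O(\zeta^{-N})$. ∎

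**Remark 4.1.** Start from a walk with $h_{1,1}=0$ and add a small rate $h_{1,1}>0$. Then $\alpha_0'$ is close to $0$, while $A(-\zeta)\le A(-1)<0$, so case i) applies. An arbitrarily small perturbation thus reduces the convergence in Theorem 4.1 to a geometric one.

### 4.4 Truncation with two sequences of eigenvalues

**Theorem 4.3.** *Let $h_{1,1}>0$ and $N=2n$. Form (1) from the eigenvalues $\alpha_k,\alpha_k'$, $k<n$, and their eigenvectors. The resulting matrix $\tilde{\mathbf R}_N$ exists for large $n$. For fixed $i,j$,*
$$|(\tilde{\mathbf R}_N-\mathbf R)_{i,j}|\le\theta^{N^2/4+O(N)},$$
*with equality for $i=0$.*

*Proof.* Put $\Pi=\prod_{k<n}\beta_k|\beta_k'|=\theta^{n^2+O(n)}$ and $S=\sum_{k<n}1/\omega'(\beta_k)$. Estimating the products as in Lemma 4.1,
$$\frac{\Pi}{|\omega'(\beta_k)|}+\frac{\Pi}{|\omega'(\beta_k')|}\le C\theta^k\kappa^{(n-k)(n-k-1)/2}.$$
Constants have divided difference zero, so (6) gives
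$$\Pi\,g[\mathbf z]=(g_\infty-g_\infty')\,\Pi S+O(\theta^{2n}).$$
Integrating $1/\omega$ along the imaginary axis and rescaling, we find
$$\theta^{-n}\Pi|S|=\left|\frac1{2\pi}\int_{-\infty}^\infty\prod_{k<n}\frac{1}{(1-\mathrm it\theta^n/\beta_k)(1+\mathrm it\theta^n/|\beta_k'|)}\,dt\right|.$$
By dominated convergence and Fourier inversion, this tends to the density at $0$ of $Y-Y'$. Here $Y$ and $Y'$ are independent, and each is a positive multiple of a sum $\sum_{r\ge1}\theta^rY_r$ of independent unit exponential variables. Both have bounded densities that are positive on $(0,\infty)$, so the limit is positive.

Thus $|g[\mathbf z]|\sim C\theta^n/\Pi$. Equation (14) gives the claim for $i=0$, and (12) and (15) give it for $i\ge1$. ∎

## 5 Counterexamples

Neither $\mathbf R$ nor $\mathbf R_N$ depends on the rates at level $0$. However, [9, Assumptions 2.2] require the equilibrium distribution to be a single compensation series at every state other than the origin. We first show that this can always be arranged when $h_{1,1}>0$.

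**Proposition 5.1.** *Let $h_{1,1}>0$. The rates at level $0$ can be chosen so that the walk is ergodic, satisfies Assumptions 2.1 and 2.2 of [9], and has $\boldsymbol\pi_n=\sum_ks_k\alpha_k^n\mathbf p_k$ for all $n\ge0$, with all $s_k>0$ and absolute convergence.*

*Proof.* Take $v_{1,-1}=q_{1,-1}$ and $v_{0,-1}=\nu$, with the other $v_{s,t}$ zero. Take $r_{1,0}=h_{1,0}$ and $r_{1,1}=h_{1,1}$. Put
$$\chi(\alpha,\beta)=q_{1,-1}(\beta/\alpha-1)-\nu(1-\beta).$$
For large $\nu$, the ratios $\eta_k=\chi(\alpha_{k+1},\beta_k)/\chi(\alpha_k,\beta_k)$ are positive and tend to a limit in $(0,1)$. Define $s_0=1$ and $s_{k+1}u_{k+1}=\eta_ks_kw_k$. Since $w_k/u_{k+1}\to1$, we have $\sum_ks_k<\infty$.

The summable measure $\mu_n=\sum_ks_k\alpha_k^n\mathbf p_k$, $n\ge0$, satisfies the balance equations at all levels $n\ge1$. For $m\ge1$,
$$\mu_{n,m}=\sum_k\big(s_kw_k\alpha_k^n-s_{k+1}u_{k+1}\alpha_{k+1}^n\big)\beta_k^{m-1}.\tag{17}$$
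As $\alpha_k$ and $\alpha_{k+1}$ are the roots of $K(\cdot,\beta_k)$,
$$(q_{-1,1}+q_{-1,0}\beta_k+q_{-1,-1}\beta_k^2)\,\alpha_k\alpha_{k+1}=q_{1,-1}\beta_k^2.$$
The $k$-th term of (17) therefore contributes
$$\big(s_kw_k\,\chi(\alpha_{k+1},\beta_k)-s_{k+1}u_{k+1}\,\chi(\alpha_k,\beta_k)\big)\beta_k^{m-1}=0$$
to the balance equation at $(0,m)$, for $m\ge2$.

The same computation works at $(0,1)$, provided that $r_{0,1}\mu_{0,0}+h_{-1,1}\mu_{1,0}$ equals $q_{-1,1}$ times the right side of (17) at $(n,m)=(1,0)$. By (3), that product is $\sum_ks_ke_kc(\alpha_k)/\alpha_k$. We therefore take
$$r_{0,1}=\frac{\sum_ks_ke_k(h_{1,1}/\alpha_k+h_{0,1})}{\sum_ks_ke_k}\in(0,\infty).$$
The equation at the origin follows by summing the others. The walk is irreducible, has bounded rates, and has a nonzero absolutely summable solution of its balance equations. By Foster's theorem [8] it is ergodic, and $\pi$ is a multiple of $\mu$. ∎

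**Theorem 5.1.** *Let $q_{1,-1}=q_{-1,0}=1$ and $q_{-1,1}=q_{0,-1}=2$. Interior and horizontal rates that are not listed are zero, and level $0$ is chosen as in Proposition 5.1. Both of the following walks satisfy all the assumptions of [9].*

*i) If $h_{1,1}=h_{0,1}=1$, then every $\mathbf P_N$ is invertible, and for every $i,j$*
$$|(\mathbf R_N)_{i,j}|\sim CN^{-3/2}\Big(\frac{7+\sqrt{21}}7\Big)^N\to\infty.$$

*ii) If $h_{1,1}=4$ and $h_{-1,0}=5$, then $\mathbf R_N$ converges entrywise to a matrix whose first column is $(2,-1,\tfrac12,-\tfrac14,\dots)^T$. This is not the nonnegative matrix $\mathbf R$.*

*Proof.* We have $\sigma(19/24)=2/3$, so $f(0)>0>f(19/24)$ in both cases. Hence Assumptions 2.1 hold. Also $\Delta_2(z)=4(z^2-7z+7)$, which gives $\beta_*=(7-\sqrt{21})/2$ and $A(\beta_*)=\beta_*/(3-\beta_*)<1$. Thus $\zeta=\beta_*<2$ and $\gamma=3/2$.

Since $a(B+2)(Z+2)=K(\alpha,-2)=4(1+5\alpha)$, we have
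$$\frac w{B+2}-\frac u{Z+2}=\frac{(c-2b)\,e}{4(1+5\alpha)}.\tag{18}$$

i) Here $c-2b=1+5\alpha$. Comparing (18) with (4) gives $G(z)=4/(z+2)$. Hence
$$G[\mathbf z]=\frac{4(-1)^{N-1}}{\prod_{k<N}(2+\beta_k)}\ne0,\qquad|\varepsilon_N|\sim CN^{-3/2}(2/\zeta)^N.$$
No $x_i$ vanishes, so (16) gives the claim.

ii) Here $c-2b=(1+5\alpha)(4-2\alpha)$, so the right side of (18) is $(1-\alpha/2)e$. By Lemma 2.1, $wX_0(B)-uX_0(Z)=(\alpha-R_{0,0})e$ at every $\alpha_k$, where the second term is absent for $k=0$. Adding twice (18) and comparing with (4) gives
$$(2-R_{0,0})\,G(z)=\frac2{z+2}+X_0(z).$$
Evaluation at $\beta_0$ shows that $2-R_{0,0}>0$. Since $\zeta<2$, we obtain $\varepsilon_N\to(2-R_{0,0})/\ell_0$, so $\mathbf R_N$ converges. By (16), the entry $(i,0)$ tends to $R_{i,0}+(2-R_{0,0})x_i$. This equals $2$ for $i=0$ and $-(-1/2)^{i-1}$ for $i\ge1$. ∎

## 6 Approximation of the equilibrium distribution

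In this section $h_{1,1}=0$, the walk is ergodic, and
$$\boldsymbol\pi_n=\sum_kd_k\alpha_k^n\,\frac{\mathbf p_k}{e_k}\quad(n\ge1),\qquad\sum_k|d_k|\alpha_k<\infty,\qquad\frac1C\le\Big|\frac{d_{k+1}}{d_k}\Big|\le C.\tag{19}$$
In particular $\pi_{n,0}=\sum_kd_k\alpha_k^n$.

Let $\boldsymbol\pi_n^{(N)}=\sum_{k<N}\xi_k\alpha_k^{n-1}\mathbf p_k$, with the $\xi_k$ chosen so that $\boldsymbol\pi_1^{(N)}$ and $\boldsymbol\pi_1$ agree in the first $N$ phases. In these phases $\boldsymbol\pi_n^{(N)}$ equals $(\pi_{1,0},\dots,\pi_{1,N-1})\mathbf R_N^{n-1}$. It is thus the output of spectral truncation from exact initial data.

**Theorem 6.1.** *Assume $h_{1,1}=0$, ergodicity and (19).*

*i) The relative error of spectral truncation is*
$$\sup_{n\ge1,\,m\ge0}\big|\pi^{(N)}_{n,m}/\pi_{n,m}-1\big|=\theta^{N^2/2+O(N)}.$$

*ii) Every linear combination $y_n$ of $\alpha_0^n,\dots,\alpha_{N-1}^n$ satisfies*
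$$\sup_{n\ge1}|y_n-\pi_{n,0}|\ge\theta^{N^2/2+O(N)}.$$

*iii) For every complex $N\times N$ matrix $\mathbf S$, row $\mathbf a$ and column $\mathbf b$, the sequence $y_n=\mathbf a\mathbf S^{n-1}\mathbf b$ satisfies*
$$\sup_{n\ge1}|y_n-\pi_{n,0}|\ge\theta^{N^2+O(N)}.$$

*The implied constants depend only on the walk.*

*Proof.* **Upper bound in i).** Fix $m\ge N$ and apply Lemma 4.1 to the $m$-th unit column $\mathbf x$. Then $\pi^{(N)}_{1,m}=\boldsymbol\pi_1^{(N)}\hat{\mathbf x}=\boldsymbol\pi_1\hat{\mathbf x}$, so
$$\pi^{(N)}_{1,m}-\pi_{1,m}=\sum_{k\ge N}d_k\alpha_k\Big(\delta+\frac{w_k}{e_k}(\hat X-X)(\beta_k)-\frac{u_k}{e_k}(\hat X-X)(\beta_{k-1})\Big).$$
Here $X(z)=z^{m-1}$. Both $X[\mathbf z]=H_{m-N}(\mathbf z)$ and, for $|z|\le\varrho$, $X[\mathbf z,z]$ are $O(\beta_0^{m-N})$. The ratios $w_k/e_k$ and $u_k/e_k$ are bounded. By (11), (12) and the estimate $t_n\sim C\lambda^n$ from the proof of Theorem 4.1,
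$$|\pi^{(N)}_{1,m}-\pi_{1,m}|\le C^N\Pi_N\beta_0^m\qquad\text{uniformly in }m.$$

As $m\to\infty$, the product $\pi_{n,m}\beta_0^{1-m}$ tends to $d_0\alpha_0^nw_0/e_0-d_1\alpha_1^nu_1/e_1$, which is nonzero for some fixed $n$. The balance equations give $q\,\pi_{n-1,m+1}\ge q_{-1,1}\pi_{n,m}$ for $n\ge2$, $m\ge1$. Hence $\pi_{1,m}\ge\beta_0^m/C$ for all $m$, and
$$|\boldsymbol\pi_1^{(N)}-\boldsymbol\pi_1|\le C^N\Pi_N\,\boldsymbol\pi_1\qquad\text{entrywise.}$$
Multiplication by $\mathbf R^{n-1}\ge0$ gives the same relative bound at every level.

**Lower bounds.** Let $\eta=\sup_n|y_n-\pi_{n,0}|$ and $\Lambda=\alpha_0\cdots\alpha_{N-1}=\theta^{N^2/2+O(N)}$. Given a small constant $\epsilon>0$, by (19) we can fix $n_0$ so that $D_k=|d_k|\alpha_k^{n_0}$ satisfies
$$\sum_{l>k}D_l\le\epsilon D_k,\qquad D_k\ge C^{-k-1}\qquad\text{for all }k.$$
Let $U$ be the characteristic polynomial of $\mathbf S$; in ii) take $U(x)=\prod_{k<N}(x-\alpha_k)$. Every multiple $T$ of $U$, applied to the shift operator, annihilates $(y_n)$. Therefore
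$$\Big|\sum_kd_k\alpha_k^{n_0}T(\alpha_k)\Big|\le\eta\,\|T\|_1,\tag{20}$$
where $\|T\|_1$ is the sum of the moduli of the coefficients.

For ii) take $T=U$. Then $\|T\|_1\le C$, $|T(\alpha_N)|\ge\Lambda/C$, and $|T(\alpha_l)|\le\Lambda$ for $l>N$. For small $\epsilon$, (20) gives $\eta\ge D_N\Lambda/C$. This proves ii), and with it the lower bound in i).

For iii) put $\Omega_k(x)=\prod_{l\le N,\,l\ne k}(x-\alpha_l)$ for $k\le N$. These polynomials satisfy
$$\|\Omega_k\|_1\le C,\qquad|\Omega_k(\alpha_k)|\ge\Lambda/C,\qquad|\Omega_k(\alpha_l)|\le\Lambda\,\alpha_N/\alpha_k\quad(l>N).$$
Expand $U=\sum_{i\le N}U_i\Omega_i$, and rescale $U$ so that $\max_i|U_i|=|U_k|=1$. Take $T=U\Omega_k$. Then $\|T\|_1\le CN$ and $|T(\alpha_k)|\ge\Lambda^2/C$. Moreover $T$ vanishes at the other $\alpha_l$ with $l\le N$, and $|T(\alpha_l)|\le C\Lambda^2$ for $l>N$. Since $D_k\ge D_N$, for small $\epsilon$ inequality (20) gives $\eta\ge D_N\Lambda^2/(CN)$. ∎

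**Remark 6.1.** In [9, Section 6.4], spectral truncation is described as equivalent to keeping $N$ terms of the series. The two differ. The partial sum has error at least $D_N/2\ge C^{-N}$ at the state $(n_0,0)$, which is far larger than the error in i).

## 7 Example: the join the shortest queue model

Consider two unit-rate servers and arrival rate $2\rho$, with $0<\rho<1$. Let $n$ be the length of the shorter queue and $m$ the absolute difference of the two lengths. Then
$$q_{1,-1}=h_{0,1}=2\rho,\qquad q_{-1,1}=q_{0,-1}=1,\qquad h_{-1,1}=2.$$
Assumptions 2.1 hold with $\alpha_0=\rho^2$ and $\beta_0=\rho^2/(2+\rho)$. Theorem 4.1 applies with $\lambda=1$ and
$$\theta=\frac{1+\rho-\sqrt{1+\rho^2}}{1+\rho+\sqrt{1+\rho^2}}<3-2\sqrt2.$$

By [2], the equilibrium distribution is $\boldsymbol\pi_n=\sum_ks_k\alpha_k^n\mathbf p_k$ for $n\ge1$, where in our notation
$$\frac{s_{k+1}u_{k+1}}{s_kw_k}=\frac{\beta_k-\alpha_{k+1}}{\beta_k-\alpha_k}.$$
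Hence no $d_k=s_ke_k$ vanishes, and $d_{k+1}/d_k\to-(\sqrt{1+\rho^2}-\rho)^2$. So (19) holds.

By Theorem 6.1, for fixed $\rho$ and $\epsilon\to0$, spectral truncation from exact initial data reaches relative accuracy $\epsilon$ on all levels $n\ge1$ with order
$$N\sim\sqrt{\frac{2\log(1/\epsilon)}{\log(1/\theta)}}.$$
Every matrix geometric approximation of that accuracy needs at least $1/\sqrt2-o(1)$ times this order. This includes every level-independent QBD with finitely many phases, however it is truncated or augmented.

## 8 Conclusions and future work

Under Assumptions 2.1 we have determined when the spectral truncation of [9] converges to $\mathbf R$, and how fast. Without a North-East step on the horizontal axis, it converges faster than geometrically. With such a step it can diverge or reach a wrong limit, even when the omitted negative eigenvalues do not appear in the equilibrium distribution. Including them restores convergence.

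We have not shown that the bound $\theta^{N^2+O(N)}$ of Theorem 6.1 iii) is attained. Walks that violate Assumption 2.1 i), and the effect of rounding errors on (1), also remain to be studied.

## References

1. Adan, I.J.B.F. (1991). *A Compensation Approach for Queueing Problems*. PhD dissertation, Eindhoven University of Technology.
2. Adan, I.J.B.F., Wessels, J. and Zijm, W.H.M. (1990). Analysis of the symmetric shortest queue problem. *Stochastic Models* **6**, 691–713.
3. Adan, I.J.B.F., Wessels, J. and Zijm, W.H.M. (1993). A compensation approach for two-dimensional Markov processes. *Adv. Appl. Probab.* **25**, 783–817.
4. Bini, D.A., Massei, S. and Meini, B. (2018). Semi-infinite quasi-Toeplitz matrices with applications to QBD stochastic processes. *Math. Comp.* **87**. arXiv:1611.06337.
5. Bini, D.A., Meini, B. and Meng, J. (2020). Solving quadratic matrix equations arising in random walks in the quarter plane. *SIAM J. Matrix Anal. Appl.* **41**. arXiv:1907.09796.
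6. Cohen, J.W. (1994). On a class of two-dimensional nearest-neighbour random walks. *J. Appl. Probab.* **31A**, 207–237.
7. Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. *SIAM J. Discrete Math.* **3**, 216–240.
8. Foster, F.G. (1953). On the stochastic matrices associated with certain queuing processes. *Ann. Math. Statist.* **24**, 355–360.
9. Kapodistria, S. and Palmowski, Z. (2016). Matrix geometric approach for random walks: stability condition and equilibrium distribution. arXiv:1603.04842.
10. Kingman, J.F.C. (1961). Two similar queues in parallel. *Ann. Math. Statist.* **32**, 1314–1323.
11. Kobayashi, M. and Miyazawa, M. (2013). Revisiting the tail asymptotics of the double QBD process: refinement and complete solutions for the coordinate and diagonal directions. In *Matrix-Analytic Methods in Stochastic Models*, Springer.
12. Kroese, D.P., Scheinhardt, W.R.W. and Taylor, P.G. (2004). Spectral properties of the tandem Jackson network, seen as a quasi-birth-and-death process. *Ann. Appl. Probab.* **14**, 2057–2089.
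13. Latouche, G., Nguyen, G.T. and Taylor, P.G. (2011). Queues with boundary assistance: the effects of truncation. *Queueing Systems* **69**, 175–197.
14. Latouche, G. and Ramaswami, V. (1999). *Introduction to Matrix Analytic Methods in Stochastic Modeling*. SIAM.
15. Ramaswami, V. and Taylor, P.G. (1996). Some properties of the rate operators in level dependent quasi-birth-and-death processes with a countable number of phases. *Stochastic Models* **12**, 143–164.
16. Schoenberg, I.J. (1981). *On polynomial interpolation in the points of a geometric progression, Stirling, Schellbach, Runge and Romberg*. MRC Technical Summary Report 2173, University of Wisconsin.
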